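# Low-Discrepancy Weights for Deep Networks With Analytic Activations: Reaching the Infinite-Width Limit Faster Than Random Assignment

Claude

*Autonomous unpublished manuscript*

***Abstract*— Low-discrepancy sequences (LDSs) can replace the random weights of a single hidden layer, because each unit has a fixed number of parameters. An inner layer of a deep network of width $N$ consists instead of $N$ points in dimension $N$, where discrepancy bounds are void. This brief constructs, from the Sobol' or the Halton sequence, explicit $N\times N$ weight matrices that depend neither on the data nor on the activation function. For any prescribed $\varepsilon>0$, they reproduce the infinite-width limit of Gaussian random weights with error $O(N^{-1+\varepsilon})$, whereas the random weights themselves have error of order $N^{-1/2}$. The result holds for every computation of fixed size whose nonlinearities are analytic with polynomial bounds. This includes deep extreme learning machines and a fixed number of gradient steps on all the layers. In the worst case over such computations, no choice of weights improves the exponent. If the units may carry unequal masses, the error can decay faster than any power of $N$, although not fast enough for polylogarithmic width to suffice.**

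***Index Terms*— Deep networks, discrepancy, extreme learning machines (ELMs), infinite-width limit, low-discrepancy sequences (LDSs), tensor programs.**

## I. Introduction

An extreme learning machine (ELM) draws its hidden weights at random and fits only the output layer [1]. Cervellera and Macciò [2] proposed to take the hidden weights from a low-discrepancy sequence (LDS). Their aims were to obtain guarantees that hold with certainty and to converge faster than random assignment. For one hidden layer, much is now known in both directions. Quasi-Monte Carlo features approximate suitable kernels faster than random features [3], [4], and deterministic sigmoidal layers attain optimal Sobolev rates [5], [6].

These results use the fact that a unit is a point in a space of fixed dimension. From the second layer on, a network of width $N$ has $N$ units with $N$ weights each, and the star discrepancy of any $N$ points in dimension $N$ is bounded away from zero [7]. If the network is trained, there is a further difficulty: a matrix and its transpose are applied to vectors that already depend on that matrix.

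With random weights, deep networks have a well understood limit as $N\to\infty$. The master theorem for tensor programs [8] describes it for general computations, including the tangent kernel [9] and training with feature learning [10]. Quantitative Gaussian process limits are studied in [11]. The central limit theorem, however, prevents averages over random units from converging faster than $N^{-1/2}$.

Deterministic initializations of deep networks have been tested with success (see [12], [13]). On the theoretical side, the limiting dynamics of first-order methods are known for structured matrices with random signs [14] and for some fully deterministic matrices [15]. To our knowledge, no weights for the inner layers, chosen independently of the data and of the activation function, have been proved to approach the limit faster than random ones.

This brief provides such weights. The results concern computations of fixed size with analytic nonlinearities obeying polynomial bounds, and they are summarized as follows.

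1) Explicit matrices built from an LDS give an error $O(N^{-1+\varepsilon})$, simultaneously for all such computations (Theorem 1).
2) If the units carry unequal masses, a subset of the points of an LDS gives an error $O(N^{-A})$, for any prescribed $A$ (Theorem 2).
3) In the worst case, no weights attain $O(N^{-1-\varepsilon})$ with equal masses. With arbitrary masses, no weights attain $\exp(-(\log N)^{1+\varepsilon})$ for computations of every fixed size (Theorem 3).

Wang *et al.* [16] used unequal masses to compress an analytic network with one hidden layer to polylogarithmic width while preserving its training dynamics. They left the scaling for deep networks open. Items 2) and 3) answer the version of their question in which the reference network has infinite width and the same small network must serve all computations of a given size. Subpolynomial width suffices, and polylogarithmic width does not.

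The construction maps an orthonormal basis of functions of the LDS coordinates back to those same coordinates. An analytic function that depends weakly on the late coordinates has rapidly decreasing coefficients in this basis. Its image therefore again depends weakly on the late coordinates, and the argument can be repeated at any depth. The limit rules that we reproduce are those of [8], and an explicit operator model of the limit of deep *linear* networks appears in [17]. We also use expansions on polyellipses, as in [18], and the principle that LDSs are efficient in high dimension when the coordinates have decreasing importance [19], [20].

The analysis covers the logistic function, the hyperbolic tangent, the sine, softplus, GELU and SiLU, but not ReLU. It is asymptotic in the width. The constants depend on the depth, the input dimension and the number of training steps, and they may be very large.

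## II. Learning Framework

Fix integers $n,p\geqslant1$. An *assignment* $\mathcal A$ of width $N$ consists of vectors $\boldsymbol a^1,\ldots,\boldsymbol a^n\in\mathbb R^N$, matrices $W^1,\ldots,W^p\in\mathbb R^{N\times N}$, and positive masses $\omega_1,\ldots,\omega_N$ with sum 1. We endow $\mathbb R^N$ with the inner product
$$\langle\boldsymbol h,\boldsymbol y\rangle=\sum_{j=1}^N\omega_jh_jy_j .$$
The norm $\|\cdot\|$ and the adjoint $W^*$ refer to this inner product. In an ordinary network, the masses are equal to $1/N$, and $W^*=W^{\mathsf T}$. In general, unit $j$ stands for a fraction $\omega_j$ of identical units.

*Definition 1:* Let $c\geqslant1$. We say that $\psi:\mathbb R^r\to\mathbb R$ is *$c$-tame* if, for every $R\geqslant1$, it extends holomorphically, with modulus at most $cR^c$, to the points of $\mathbb C^r$ whose distance from $[-R,R]^r$ in the maximum norm is less than $1/(cR^c)$. It is *tame* if it is $c$-tame for some $c$.

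Polynomials and the six activation functions covered in Section I are tame, since they are holomorphic with polynomial growth in the strip $|\operatorname{Im}t|\leqslant1$. Sums and products of tame functions are tame, and so are their partial derivatives, by Cauchy's estimate. Compositions are tame as well. Indeed, the inner function has a Lipschitz constant polynomial in $R$ on a smaller complex neighborhood, so it maps a polynomially small neighborhood of the cube into the domain of the outer function. In each case, the new constant depends only on the old ones and on the number of variables.

*Definition 2:* A *program* starts from the vectors $\boldsymbol a^1,\ldots,\boldsymbol a^n$ and from some scalar inputs. It generates new vectors and scalars from previous ones through three kinds of instructions.

1) *Nonlinearity:* $\boldsymbol y=\psi(\boldsymbol h^1,\boldsymbol h^2,\ldots;\theta_1,\theta_2,\ldots)$, applied componentwise.
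2) *Average:* $\theta=\langle\boldsymbol h,\boldsymbol 1\rangle$.
3) *Product:* $\boldsymbol y=U\boldsymbol h$, where $U$ is one of the $2p$ symbols $W^i,W^{i*}$.

The program has *size at most $c$* if it has at most $c$ instructions and $c$ inputs, the inputs lie in $[-c,c]$, and every $\psi$ is $c$-tame jointly in its arguments.

We now recall the infinite-width limit [8]. It attaches a number $\theta^\circ$ to each scalar $\theta$, and a function $\Psi_h$ of a centered Gaussian vector $\boldsymbol g=(g_1,g_2,\ldots)$ to each vector $\boldsymbol h$. The covariance of $\boldsymbol g$ is denoted by $\Sigma$.

The variables $g_1,\ldots,g_n$ are independent and standard, $\Psi_{a^s}=g_s$, and $\theta^\circ=\theta$ for the inputs. A nonlinearity gives $\Psi_y=\psi(\Psi_{h^1},\ldots;\theta_1^\circ,\ldots)$, and an average gives $\theta^\circ=\mathbb E\Psi_h(\boldsymbol g)$.

Number the products by $s=n+1,n+2,\ldots$ If product $s$ is $\boldsymbol y=U_s\boldsymbol h$, write $\Psi^s=\Psi_h$. This product introduces a new variable $g_s$. For $t\leqslant s$, its covariances are
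$$\Sigma_{st}=\begin{cases}\mathbb E[\Psi^s(\boldsymbol g)\Psi^t(\boldsymbol g)],& t>n\text{ and }U_t=U_s\\ 0,&\text{otherwise}\end{cases}\tag{1}$$
and the function attached to $\boldsymbol y$ is
$$\Psi_y=g_s+\sum_{n<t<s:\;U_t=U_s^*}\mathbb E[\partial_t\Psi^s(\boldsymbol g)]\,\Psi^t .\tag{2}$$
By induction, all these functions are tame. Their constants, as well as $\Sigma$ and the numbers $\theta^\circ$, are bounded in terms of $n$ and of the size.

The *random assignment* has equal masses and independent entries, with law $\mathcal N(0,1)$ in the vectors and $\mathcal N(0,1/N)$ in the matrices. The master theorem [8, Th. 2.10 and Appendix E] states that, under this assignment, $\theta\to\theta^\circ$ almost surely for every scalar of a fixed program. We use it only to interpret $\theta^\circ$. The random error is of order $N^{-1/2}$ already for $\langle\boldsymbol a^1,\boldsymbol a^1\rangle$.

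We measure an assignment by the worst case error
$$\operatorname{err}_c(\mathcal A)=\sup|\theta-\theta^\circ|$$
where the supremum is over all the scalars of all the programs of size at most $c$.

The main example is the network with $L$ hidden layers, tame activation function $\sigma$, and input $\boldsymbol x$ in a compact set $X\subset\mathbb R^d$:
$$\boldsymbol y^1=\sum_{i=1}^dx_i\boldsymbol\alpha^i+\boldsymbol\beta^1,\qquad \boldsymbol h^\ell=\sigma(\boldsymbol y^\ell),\qquad \boldsymbol y^{\ell+1}=W^\ell\boldsymbol h^\ell+\boldsymbol\beta^{\ell+1}.\tag{3}$$
Its output is $f(\boldsymbol x)=\langle\boldsymbol o,\boldsymbol h^L\rangle$, and its initial vectors are the $\boldsymbol\alpha^i$, the $\boldsymbol\beta^\ell$ and $\boldsymbol o$. A deep ELM refits only $\boldsymbol o$, so it is determined by the kernel $k_N(\boldsymbol x,\boldsymbol x')=\langle\boldsymbol h^L(\boldsymbol x),\boldsymbol h^L(\boldsymbol x')\rangle$. This is a scalar of a program with inputs $\boldsymbol x,\boldsymbol x'$.

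Training all the layers is also a program. With componentwise multiplication, set
$$\boldsymbol b^L=\sigma'(\boldsymbol y^L)\,\boldsymbol o,\qquad \boldsymbol b^\ell=\sigma'(\boldsymbol y^\ell)\,W^{\ell*}\boldsymbol b^{\ell+1}.$$
Let $\rho$ be the learning rate times the residual on the current example. In the scaling of [10], a gradient step for the squared loss is
$$\begin{gathered}\boldsymbol o\leftarrow\boldsymbol o-\rho\boldsymbol h^L,\qquad \boldsymbol\beta^\ell\leftarrow\boldsymbol\beta^\ell-\rho\boldsymbol b^\ell,\qquad \boldsymbol\alpha^i\leftarrow\boldsymbol\alpha^i-\rho x_i\boldsymbol b^1,\\ W^\ell\leftarrow W^\ell-\rho\,\boldsymbol b^{\ell+1}\langle\boldsymbol h^\ell,\cdot\rangle .\end{gathered}\tag{4}$$
A product with an updated matrix, or with its adjoint, is a product with the initial one plus finitely many vectors multiplied by scalars. Hence, a fixed number of steps is a program whose inputs include the examples.

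## III. Discrepancy Bounds and Construction of the Weights

Let $\boldsymbol u_1,\boldsymbol u_2,\ldots$ be the points of the Sobol' or of the Halton sequence, each with infinitely many coordinates. For a finite nonempty set $I$ of coordinates, let $\Delta_P(I)$ be the star discrepancy of the first $P$ points projected on $I$:
$$\Delta_P(I)=\sup_{\boldsymbol t\in[0,1]^I}\Big|\frac1P\#\{j\leqslant P:u_{j,l}<t_l\text{ for all }l\in I\}-\prod_{l\in I}t_l\Big| .$$
The bounds in [20] imply that, for both sequences, there is a constant $C_0$ such that
$$\Delta_P(I)\leqslant\frac1P\prod_{l\in I}(C_0\,l^2\log P)\tag{5}$$
for all $I$ and all $P\geqslant2$. No other property of the sequence will be used.

We need the Koksma–Hlawka inequality in the following form [21, Ch. 2, Th. 5.5]. For a function $G$ on $[0,1]^D$, let $V_I(G)$ be the Vitali variation of its restriction to the face where the coordinates outside $I$ are equal to 1. Then
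$$\Big|\frac1P\sum_{j\leqslant P}G(\boldsymbol u_j)-\int G\Big|\leqslant\sum_{\emptyset\neq I\subset\{1,\ldots,D\}}\Delta_P(I)\,V_I(G).\tag{6}$$

Fix $0<\varepsilon\leqslant1/3$. Given $P$, define
$$K=\lceil P^{\varepsilon/16}\rceil,\qquad D=n+30pK^3 .$$
For $R\geqslant1$ and for a multi-index $\nu\in\mathbb N_0^D$, set
$$B_R=\prod_{l=1}^D[-lR,lR],\qquad w(\nu)=\prod_{l=1}^D(1+l\nu_l).$$
Let $\mathcal V_k$ be the span of the functions $\boldsymbol z^\nu1_{B_R}(\boldsymbol z)$ with $w(\nu)\leqslant k$ and $R\in\{1,\ldots,k\}$. Since
$$\sum_\nu w(\nu)^{-2}\leqslant\prod_{l\geqslant1}\Big(1+\frac{\pi^2}{6l^2}\Big)\leqslant e^{\pi^4/36}<15,$$
at most $15k^2$ multi-indices satisfy $w(\nu)\leqslant k$. Therefore, $\dim\mathcal V_k\leqslant15k^3$.

Consider nodes $\boldsymbol z_1,\ldots,\boldsymbol z_N\in\mathbb R^D$ with masses $\omega_j$. For a function $F$ on $\mathbb R^D$, we denote by $[F]$ the vector $(F(\boldsymbol z_j))_{j\leqslant N}$. In particular, $[z_l]$ lists the $l$th coordinates of the nodes.

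Apply the Gram–Schmidt procedure to the nested spaces $[\mathcal V_1]\subset\cdots\subset[\mathcal V_K]$, discarding dependent vectors. This gives orthonormal vectors $\boldsymbol q_1,\ldots,\boldsymbol q_M$, with $M\leqslant15K^3$. Let $\Pi$ be the orthogonal projection on their span. Number the $2p$ symbols by $\iota(U)\in\{1,\ldots,2p\}$, and reserve for $U$ the coordinates
$$l(U,m)=n+2p(m-1)+\iota(U),\qquad m=1,\ldots,M.$$

*Definition 3:* The assignment *generated* by the nodes has $\boldsymbol a^s=[z_s]$ for $s\leqslant n$ and, for $U=W^1,\ldots,W^p$,
$$U\boldsymbol h=\sum_{m=1}^M\Big(\langle\boldsymbol q_m,\boldsymbol h\rangle\,[z_{l(U,m)}]+\langle[z_{l(U^*,m)}],\boldsymbol h\rangle\,\boldsymbol q_m\Big).\tag{7}$$

Taking adjoints shows that (7) also holds for $U=W^{i*}$.

Let $\Phi$ be the standard normal distribution function. The *low-discrepancy nodes* are the $P$ points, with equal masses, given by
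$$z_{j,l}=\Theta(u_{j,l}),\qquad \Theta(t)=\Phi^{-1}\big(\min\{\max\{t,1/P\},\,1-1/P\}\big).\tag{8}$$
For these nodes, $N=P$, and the factors in (7) are obtained from the points (8) with $O(ND^2)=O(N^{1+\varepsilon})$ real arithmetic operations. Applying the tame function $2\Phi-1$ to the initial vectors gives back, up to the clipping in (8), an LDS in $[-1,1]^n$. Thus, the first layer can be taken as in [2].

## IV. Analysis of the Convergence Rate

In this section, we show that every vector of a program is close to $[F]$ for a function $F$ of the following kind.

*Definition 4:* An *admissible class* is specified by constants $c$ and $C_A$, $A\geqslant1$. It consists of the functions
$$F(\boldsymbol z)=\Psi(\boldsymbol v_1\cdot\boldsymbol z,\ldots,\boldsymbol v_r\cdot\boldsymbol z),\qquad\boldsymbol z\in\mathbb R^D,$$
where $D$ is arbitrary, $r\leqslant c$, $\Psi$ is $c$-tame, and $|v_{s,l}|\leqslant C_Al^{-A}$ for all $s$, $l$ and $A$. The dot denotes the ordinary Euclidean product.

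Every estimate for admissible functions is uniform over the class. This matters because the functions to which we apply the estimates depend on the nodes. Constants may depend on the class, on $n,p,\varepsilon$, on the size of the program, and on an exponent $A$. They never depend on $P$, $D$, $R$ or $k$. We write $P^{o(1)}$ for a quantity that is $O(P^\eta)$ for every $\eta>0$.

Comparing the sum of the logarithms with an integral gives, for $Y>0$ and $a>1$,
$$\prod_{l\geqslant1}(1+Yl^{-a})\leqslant\exp\Big(Y^{1/a}\int_0^\infty\log(1+t^{-a})\,dt\Big)=\exp(C_aY^{1/a}).\tag{9}$$

*Lemma 1:* For every $A\geqslant1$, there is $C\geqslant1$ with the following property. If $R\geqslant1$ and $S=CR^c$, every admissible $F$ is holomorphic and bounded by $S$ in a neighborhood of
$$\{\boldsymbol z+\boldsymbol\zeta:\ \boldsymbol z\in B_R,\ \boldsymbol\zeta\in\mathbb C^D,\ |\zeta_l|\leqslant l^A/S\text{ for all }l\}.$$

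*Proof:* We have $|\boldsymbol v_s\cdot\boldsymbol z|\leqslant2C_3R$ and $|\boldsymbol v_s\cdot\boldsymbol\zeta|\leqslant2C_{A+2}/S$. Apply Definition 1 with radius $(1+2C_3)R$, and take $C$ large. ■

Notice that the exponent $c$ in $S$ does not depend on $A$. This yields an approximation result that is independent of the dimension.

*Lemma 2:* For every integer $A\geqslant1$, there is $C$ with the following property. For all $k,R\geqslant1$ and every admissible $F$, there is a combination $G$ of the monomials $\boldsymbol z^\nu$ with $w(\nu)\leqslant k$ such that
$$\sup_{B_R}|F-G|\leqslant k^{-A}\exp(C\sqrt R).$$

*Proof:* Set $a=2(c+1)(A+1)$, and apply Lemma 1 with exponent $A+a+1$. In the variable $z_l/(lR)$, the domain contains all the points within distance $\tau_l=l^{A+a}/(RS)$ of $[-1,1]$. It therefore contains the Bernstein ellipse with parameter $1+\tau_l$ and its interior. By Cauchy's formula in each variable, the tensor Chebyshev coefficients of $F$ on $B_R$ satisfy
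$$|b_\nu|\leqslant S\prod_{l:\,\nu_l>0}2(1+\tau_l)^{-\nu_l}.$$

Let $G$ be the part of the expansion with $w(\nu)\leqslant k$. Since $w$ increases in each $\nu_l$, $G$ involves only the permitted monomials. The error is at most
$$k^{-A}\sum_\nu w(\nu)^A|b_\nu|\leqslant k^{-A}S\prod_{l}\Big(1+2(2l)^A\sum_{i\geqslant1}i^A(1+\tau_l)^{-i}\Big).$$
For $0<t<1$, we have $\sum_{i\geqslant1}i^At^i\leqslant A!\,t(1-t)^{-A-1}$. The inner sum is thus at most $A!\,\tau_l^{-1}(1+\tau_l^{-1})^A$, and the $l$th factor is at most $1+C(RS)^{A+1}l^{-a}$. The assertion follows from (9), because $(RS)^{(A+1)/a}\leqslant C\sqrt R$. ■

Let $\boldsymbol\gamma$ be a standard Gaussian vector in $\mathbb R^D$. We call a family of node sets, indexed by $P\to\infty$, *regular* if it has the following three properties.

- (R1) For all $j$ and $l$, $|z_{j,l}|\leqslant\sqrt{2\log P}$ and $\omega_j\geqslant1/P$.
- (R2) For every integer $R\geqslant1$, the nodes outside $B_R$ have total mass at most $Ce^{-R^2/4}$.
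- (R3) Uniformly over $F$ in any admissible class and over the monomials $\boldsymbol z^\nu$ of degree at most 2,
$$\big|\langle[\boldsymbol z^\nu F],\boldsymbol 1\rangle-\mathbb E[\boldsymbol\gamma^\nu F(\boldsymbol\gamma)]\big|\leqslant D^4P^{-1+o(1)}.$$

*Lemma 3:* The low-discrepancy nodes (8) are regular.

*Proof:* Set $R_P=\sqrt{2\log P}$. Property (R1) follows from $1-\Phi(t)\leqslant e^{-t^2/2}$ for $t\geqslant0$.

In (R2), we may assume that $R<R_P$, and only the coordinates $l\leqslant R_P$ can leave their intervals. The set where $|\Theta|>lR$ is contained in two end intervals of $[0,1]$, each of length at most $e^{-l^2R^2/2}$. By (5) for single coordinates, the mass in question is at most
$$2\sum_{l\geqslant1}e^{-l^2R^2/2}+C(\log P)^{5/2}/P .$$
This proves (R2), since $P^{-1/2}\leqslant e^{-R^2/4}$.

For (R3), set $F_1=\boldsymbol z^\nu F$, and apply Lemma 1 with $R=R_P$ and $A=c+5$. Take radii $r_l=l^A/S$, except for the at most two coordinates occurring in $\boldsymbol z^\nu$, for which we take $r_l=1/S$. Cauchy's estimate bounds the mixed first derivatives on $[-R,R]^D$:
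$$|\partial_IF_1|\leqslant(R+1)^2S\prod_{l\in I}r_l^{-1}.$$
Let $G$ be the composition of $F_1$ with $\Theta$ in each coordinate. Since $\Theta$ is monotone with values in $[-R,R]$, we have $V_I(G)\leqslant(2R)^{|I|}\sup|\partial_IF_1|$.

Set $Y=2C_0RS\log P$, so that $Y\leqslant CR^{c+3}$. By (5) and (6), the integration error for $G$ is at most
$$\frac{(R+1)^2S}{P}\,(1+YD^2)^2\prod_{l\geqslant1}\big(1+Yl^{-c-3}\big).$$
By (9), the product is at most $e^{CR}=P^{o(1)}$. The error is therefore at most $D^4P^{-1+o(1)}$.

Finally, $\int G=\mathbb EF_1(\boldsymbol\gamma')$, where $\gamma_l'=\Theta(\Phi(\gamma_l))$. The vectors $\boldsymbol\gamma$ and $\boldsymbol\gamma'$ differ with probability at most $2D/P$. Both $|F_1(\boldsymbol\gamma)|$ and $|F_1(\boldsymbol\gamma')|$ are at most
$$C|\boldsymbol\gamma^\nu|\Big(1+\sum_{s,l}|v_{s,l}||\gamma_l|\Big)^c,$$
and each moment of this variable is bounded uniformly in $D$. Hölder's inequality gives $|\mathbb EF_1(\boldsymbol\gamma')-\mathbb EF_1(\boldsymbol\gamma)|\leqslant DP^{-1+o(1)}$. ■

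The next lemma allows admissibility to survive a matrix product.

*Lemma 4:* For regular nodes, every admissible $F$ and every $A$, we have
$$\|[F]\|\leqslant C,\qquad|\langle\boldsymbol q_m,[F]\rangle|\leqslant Cm^{-A},\qquad\|[F]-\Pi[F]\|\leqslant C/P .$$

*Proof:* On $B_{i+1}$, we have $|F|\leqslant C(i+1)^c$. Summing over the shells $B_{i+1}\setminus B_i$ and using (R2), we obtain, for integer $R\geqslant1$,
$$\|[F]-[F1_{B_R}]\|^2\leqslant C\sum_{i\geqslant R}(i+1)^{2c}e^{-i^2/4}\leqslant Ce^{-R^2/5}.$$
The case $R=1$ gives the first bound.

For $2\leqslant k\leqslant K$, take $R=\lceil\log k\rceil$, and let $G$ be given by Lemma 2 with an integer exponent $A'+1$. Then $G1_{B_R}\in\mathcal V_k$, and
$$\operatorname{dist}([F],[\mathcal V_k])\leqslant k^{-A'-1}e^{C\sqrt R}+Ce^{-R^2/10}\leqslant Ck^{-A'}.\tag{10}$$
The third bound is (10) with $k=K$ and $A'\geqslant16/\varepsilon$.

For $m\leqslant120$, the second bound follows from the first. For $120<m\leqslant M$, let $k$ be the largest integer with $15k^3<m$. Then $2\leqslant k<K$, and $\boldsymbol q_m$ is orthogonal to $[\mathcal V_k]$. It remains to apply (10) with $A'\geqslant3A$. ■

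We can now follow a program one instruction at a time.

*Proposition 1:* For every $c$, the assignments generated by regular nodes satisfy $\operatorname{err}_c=O(P^{-1+\varepsilon})$.

*Proof:* For scalars or vectors, write $a\approx b$ if the difference has modulus or norm at most $D^5P^{-1+o(1)}$. Since $D^5=O(P^{15\varepsilon/16})$, this quantity is $O(P^{-1+\varepsilon})$, and hence $O(P^{-2/3})$.

By (R3) with $F=1$, each entry of the Gram matrix of $[z_1],\ldots,[z_D]$ differs from that of the identity by at most $D^4P^{-1+o(1)}$. Its operator norm is thus $1+o(1)$, and (7) gives
$$\|U\|\leqslant2+o(1).\tag{11}$$

We construct a vector $\boldsymbol v_s\in\mathbb R^D$ for each Gaussian variable $g_s$. Write $V\boldsymbol z=(\boldsymbol v_1\cdot\boldsymbol z,\boldsymbol v_2\cdot\boldsymbol z,\ldots)$, and set $F_h(\boldsymbol z)=\Psi_h(V\boldsymbol z)$ and $F^s(\boldsymbol z)=\Psi^s(V\boldsymbol z)$. For $s\leqslant n$, let $\boldsymbol v_s$ be the $s$th coordinate vector. For $s>n$, let
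$$v_{s,l(U_s,m)}=\langle\boldsymbol q_m,[F^s]\rangle,\qquad m=1,\ldots,M,\tag{12}$$
and let the other entries be zero. The definition is recursive, because $F^s$ involves only $\boldsymbol v_1,\ldots,\boldsymbol v_{s-1}$.

We prove by induction on the instructions that the objects introduced so far satisfy the following.

- (a) For every $A$, $|v_{s,l}|\leqslant C_Al^{-A}$.
- (b) $\boldsymbol v_s\cdot\boldsymbol v_t\approx\Sigma_{st}$.
- (c) $\boldsymbol h\approx[F_h]$ for every vector, and $\theta\approx\theta^\circ$ for every scalar.

At the start, (a) is clear, and (b) and (c) hold with equality. Moreover, (a) and (b) imply that, for every tame $\Psi$ with a bounded constant,
$$\langle[\Psi(V\boldsymbol z)],\boldsymbol 1\rangle\approx\mathbb E\Psi(V\boldsymbol\gamma)\approx\mathbb E\Psi(\boldsymbol g).\tag{13}$$
The first relation is (R3). For the second, take $\boldsymbol\gamma$ and $\boldsymbol g$ independent, and set $\boldsymbol g_\lambda=\sqrt\lambda\,V\boldsymbol\gamma+\sqrt{1-\lambda}\,\boldsymbol g$. Gaussian integration by parts gives
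$$\frac{d}{d\lambda}\mathbb E\Psi(\boldsymbol g_\lambda)=\frac12\sum_{s,t}(\boldsymbol v_s\cdot\boldsymbol v_t-\Sigma_{st})\,\mathbb E[\partial_s\partial_t\Psi(\boldsymbol g_\lambda)].$$
The last expectations are bounded, and integration over $0<\lambda<1$ proves (13). No invertibility of $\Sigma$ is needed.

*Average.* If $\theta=\langle\boldsymbol h,\boldsymbol 1\rangle$, then $\theta\approx\langle[F_h],\boldsymbol 1\rangle\approx\theta^\circ$, by (c) and (13).

*Nonlinearity.* By (a) and (R1), the entries of each $[F_h]$ are $O((\log P)^C)$. Since $\omega_j\geqslant1/P$, the entries of $\boldsymbol h-[F_h]$ are at most $\sqrt P\,\|\boldsymbol h-[F_h]\|=O(1)$ in modulus. All the arguments of $\psi$ therefore lie in a cube on which its Lipschitz constant is $P^{o(1)}$. Hence, (c) holds for the new vector.

*Product.* Let product $s$ be $\boldsymbol y=U\boldsymbol h$. The function $F^s=F_h$ is admissible by the induction hypothesis. Since $l(U,m)\leqslant n+2pm$, Lemma 4 and (12) give (a) for $\boldsymbol v_s$.

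If $t\leqslant n$ or $U_t\neq U$, the supports of $\boldsymbol v_s$ and $\boldsymbol v_t$ are disjoint, so $\boldsymbol v_s\cdot\boldsymbol v_t=0=\Sigma_{st}$. If $n<t\leqslant s$ and $U_t=U$, then
$$\boldsymbol v_s\cdot\boldsymbol v_t=\langle\Pi[F^s],[F^t]\rangle\approx\langle[F^sF^t],\boldsymbol 1\rangle\approx\Sigma_{st}.$$
Here we used Lemma 4, and then (13) for $\Psi^s\Psi^t$, which involves only earlier variables. This proves (b).

By (7), (11) and (12),
$$\boldsymbol y\approx U[F^s]=[\boldsymbol v_s\cdot\boldsymbol z]+\sum_{m=1}^M\mu_m\boldsymbol q_m,\qquad\mu_m=\langle[z_{l(U^*,m)}],[F^s]\rangle .$$
Let $l=l(U^*,m)$. By (R3), $\mu_m$ differs by at most $D^4P^{-1+o(1)}$ from
$$\mathbb E[\gamma_lF^s(\boldsymbol\gamma)]=\sum_{t<s}v_{t,l}\,\mathbb E[(\partial_t\Psi^s)(V\boldsymbol\gamma)],$$
where the equality is again Gaussian integration by parts. The entry $v_{t,l}$ vanishes unless $t>n$ and $U_t=U^*$, in which case it equals $\langle\boldsymbol q_m,[F^t]\rangle$. Since $M\leqslant D$, it follows that
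$$\sum_m\mu_m\boldsymbol q_m\approx\sum_{n<t<s:\;U_t=U^*}\mathbb E[(\partial_t\Psi^s)(V\boldsymbol\gamma)]\,\Pi[F^t].$$
Lemma 4 allows us to drop $\Pi$, and (13) allows us to replace $V\boldsymbol\gamma$ by $\boldsymbol g$. Comparison with (2) gives $\boldsymbol y\approx[F_y]$, which is (c).

There are at most $c$ instructions, and the constants at each step depend only on those at the previous steps. The estimate is therefore uniform over the programs of size at most $c$. ■

With the previous results, we obtain the main theorem.

*Theorem 1:* Let $0<\varepsilon\leqslant1/3$, and let $\mathcal A_N$ be the assignment of width $N$, with equal masses, generated by the low-discrepancy nodes (8) with $P=N$. Then, for every $c$,
$$\operatorname{err}_c(\mathcal A_N)=O(N^{-1+\varepsilon}).$$
The assignment does not depend on $c$. The implied constant depends only on $c,n,p,\varepsilon$ and $C_0$.

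*Proof:* Combine Lemma 3 and Proposition 1. ■

The matrices (7) have low rank, but this is not essential. By Lemma 4, the proof is unchanged if $(\mathrm{Id}-\Pi)E(\mathrm{Id}-\Pi)$ is added to $W^i$, for any $E$ with $\|E\|=O(1)$. The resulting matrix differs from $E$ by a matrix of rank at most $4M=O(N^\varepsilon)$. Thus, once the initial vectors are those of Definition 3, a correction of this rank gives the rate of Theorem 1 to any matrices of bounded norm, such as a typical Gaussian draw.

With unequal masses, far fewer units are needed. We select them by Carathéodory's theorem, which is also the tool used in [16].

*Theorem 2:* For every integer $A\geqslant2$ and all large $N$, there is an assignment $\mathcal A'_N$ of width at most $N$, with positive and possibly unequal masses, such that, for every $c$,
$$\operatorname{err}_c(\mathcal A'_N)=O(N^{-A}).$$
It is generated by a subset of the nodes (8), and it does not depend on $c$.

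*Proof:* Take $\varepsilon=1/(A+1)$ and $P=N^{A+1}$, and start from the $P$ nodes (8). The functions $\boldsymbol z^\nu G$, with $\boldsymbol z^\nu$ of degree at most 2 and $G\in\mathcal V_K$, span a space of dimension at most $D^3/2$. By Carathéodory's theorem, there are $N'\leqslant D^3$ of the nodes, and positive masses $\omega_j'$ with sum 1, that give each of these functions the same average as the $P$ original nodes. For large $N$, we have $D^3\leqslant P^\varepsilon=N$. Give the selected nodes the masses
$$\omega_j=(1-N'/P)\,\omega'_j+1/P .$$

We check that they are regular. Property (R1) is clear. For large $P$, the integer $R_0=\lceil\sqrt{2\log P}\rceil$ is at most $K$, and all the nodes lie in $B_{R_0}$. If $R<R_0$, then $1_{B_R}\in\mathcal V_K$, so the selection preserves the mass outside $B_R$. Passing from $\omega'_j$ to $\omega_j$ adds at most $N'/P\leqslant P^{-1/2}\leqslant e^{-R^2/4}$. This proves (R2).

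Let $F$ be admissible. Lemma 2, with $k=K$, $R=R_0$ and exponent $32/\varepsilon$, gives an element of $\mathcal V_K$ within $C/P$ of $F$ on $B_{R_0}$. The selection therefore changes the average of $\boldsymbol z^\nu F$ by at most $P^{-1+o(1)}$. The change of masses adds at most $N'P^{-1+o(1)}$. Hence, (R3) follows from Lemma 3.

Proposition 1 now gives an error $O(P^{-1+\varepsilon})=O(N^{-A})$. ■

The exponents need not be fixed in advance. Choose increasing integers $N_i$, $i\geqslant3$, such that Theorem 1 with $\varepsilon=1/i$ gives $\operatorname{err}_i\leqslant N^{-1+2/i}$ for $N\geqslant N_i$. Using that assignment for $N_i\leqslant N<N_{i+1}$ yields a single family with error at most $N^{-1+o(1)}$ for every size. In the same way, Theorem 2 yields a single family whose error decays faster than every power of $N$.

For the networks of Section II, the consequences are as follows.

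*Corollary 1:* Consider the network (3), with tame $\sigma$, fixed depth, and the weights of Theorem 1.

1) The kernel $k_N$ differs from its infinite-width limit $k_\infty$ by $O(N^{-1+\varepsilon})$, uniformly on $X\times X$.
2) Let $0<\lambda\leqslant1$, and let $\boldsymbol o$ minimize the mean squared training error plus $\lambda\|\boldsymbol o\|^2$, on any sample in $X\times[-1,1]$. The resulting deep ELM differs from kernel ridge regression with $k_\infty$ by at most $C\lambda^{-2}N^{-1+\varepsilon}$ on $X$. The constant does not depend on the sample or on its size.
3) After a fixed number of steps (4) with a fixed learning rate, the output differs from its infinite-width limit by $O(N^{-1+\varepsilon})$. This is uniform over the examples in $X\times[-1,1]$ and the test point in $X$.

With the assignment of Theorem 2, the same statements hold with $N^{-A}$ in place of $N^{-1+\varepsilon}$.

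*Proof:* Statements 1) and 3) concern programs of bounded size.

For 2), suppose that there are $m$ examples, with target vector $\boldsymbol t$. The predictor is $m^{-1}\boldsymbol k(\boldsymbol x)^{\mathsf T}(m^{-1}H+\lambda\,\mathrm{Id})^{-1}\boldsymbol t$, where $H$ is the kernel matrix and $\boldsymbol k(\boldsymbol x)$ lists the kernel values between $\boldsymbol x$ and the examples. Let $\delta=\sup|k_N-k_\infty|$. Replacing $k_N$ by $k_\infty$ changes $m^{-1}H$ by at most $\delta$ in operator norm, and $m^{-1/2}\boldsymbol k(\boldsymbol x)$ by at most $\delta$ in Euclidean norm. Both kernels are bounded and positive semidefinite, and the Euclidean norm of $\boldsymbol t$ is at most $\sqrt m$. The resolvent identity bounds the change of the predictor by $\delta/\lambda+C\delta/\lambda^2$. ■

## V. Optimality of the Rates

This section shows that neither rate can be substantially improved, however the weights are chosen. With equal masses, the obstruction is the Gaussian tail, which cannot be resolved below mass $1/N$. With arbitrary masses, it is the rank of the Gram matrix of an inner layer.

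*Theorem 3:* The following lower bounds hold.

1) For every $\varepsilon>0$ and all large $N$, every assignment of width $N$ with equal masses has $\operatorname{err}_2\geqslant N^{-1-\varepsilon}$.
2) For every integer $r\geqslant1$, there is $C$ such that every assignment of width $N\geqslant2$, with arbitrary masses, has
$$\operatorname{err}_{r+5}\geqslant\exp\big(-C(\log N)^{1+1/r}\big).$$

*Proof:* For 1), consider $\psi_b(t)=\exp(-e^{b-t})$, with real $b$. It is bounded by 1 for $|\operatorname{Im}t|\leqslant1$, so it is 1-tame. With $h=\log(3\log N)$, we have on the real line
$$e^{-1}1_{\{t\geqslant b\}}\leqslant\psi_b(t)\leqslant1_{\{t>b-h\}}+N^{-3}.$$
Choose $b$ such that $1-\Phi(b)=1/(10N)$.

If some entry of $\boldsymbol a^1$ is at least $b+h$, the average of $\psi_{b+h}(\boldsymbol a^1)$ is at least $1/(eN)$, while its limit is at most $1/(10N)+N^{-3}$. Otherwise, the average of $\psi_{b+2h}(\boldsymbol a^1)$ is at most $N^{-3}$, while its limit is at least $e^{-1}(1-\Phi(b+2h))$. The last quantity is $N^{-1-o(1)}$, because $b\sim\sqrt{2\log N}$ and $h=o(b)$. This proves 1).

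For 2), let $W=W^1$, $\boldsymbol h^1=\boldsymbol a^1$, and $\boldsymbol h^{i+1}=W\boldsymbol h^i$ for $i<r$. By (1) and (2), the limits of these $r$ vectors form a standard Gaussian vector $\boldsymbol\gamma\in\mathbb R^r$.

Let $q$ be the least positive integer with $2^{q^r}>N$, and set $m=q^r$. Write $\operatorname{cas}=\cos+\sin$. Since $\operatorname{cas}s\,\operatorname{cas}t=\cos(s-t)+\sin(s+t)$, centered jointly Gaussian variables $\xi,\xi'$ satisfy
$$\mathbb E[\operatorname{cas}\xi\,\operatorname{cas}\xi']=\exp\big(-\tfrac12\mathbb E(\xi-\xi')^2\big).\tag{14}$$

Let $\Gamma$ be the Gram matrix of the $m$ variables $\operatorname{cas}(3\boldsymbol k\cdot\boldsymbol\gamma)$, $\boldsymbol k\in\{1,\ldots,q\}^r$. By (14), it is the $r$th tensor power of the matrix with entries $e^{-9(i-j)^2/2}$. Diagonal dominance of this matrix shows that the eigenvalues of $\Gamma$ are at least $2^{-r}$. For $\boldsymbol e\in\{-1,1\}^m$, define
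$$\psi_{\boldsymbol e}(\boldsymbol t)=\eta\sum_{\boldsymbol k}(\Gamma^{-1/2}\boldsymbol e)_{\boldsymbol k}\operatorname{cas}(3\boldsymbol k\cdot\boldsymbol t),\qquad\eta=\frac{e^{-3qr}}{2^{r+1}m}.$$
The $\ell^1$ norm of $\Gamma^{-1/2}\boldsymbol e$ is at most $2^{r/2}m$. Hence, $|\psi_{\boldsymbol e}|\leqslant1$ when all $|\operatorname{Im}t_i|\leqslant1$, and $\psi_{\boldsymbol e}$ is 1-tame. Moreover, $\mathbb E[\psi_{\boldsymbol e}(\boldsymbol\gamma)\psi_{\boldsymbol e'}(\boldsymbol\gamma)]=\eta^2\,\boldsymbol e\cdot\boldsymbol e'$.

Consider the $2^m$ vectors
$$\boldsymbol y_{\boldsymbol e}=\operatorname{cas}\big(W\psi_{\boldsymbol e}(\boldsymbol h^1,\ldots,\boldsymbol h^r)\big)\in\mathbb R^N .$$
Their Gram matrix is singular, because $2^m>N$. Each of its entries is a scalar of a program of size at most $r+5$, since $\operatorname{cas}s\,\operatorname{cas}t$ is a single 5-tame nonlinearity.

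By (1) and (14), the limit of the entry $(\boldsymbol e,\boldsymbol e')$ is $\exp(-2\eta^2\#\{i:e_i\neq e'_i\})$. The matrix of the limits is thus the $m$th tensor power of the $2\times2$ matrix with diagonal entries 1 and off-diagonal entries $e^{-2\eta^2}$. Its least eigenvalue is $(1-e^{-2\eta^2})^m\geqslant\eta^{2m}$. Consequently, some entry differs from its limit by at least
$$2^{-m}\eta^{2m}\geqslant\exp(-Cq^{r+1}).$$
The assertion follows from $q\leqslant C(\log N)^{1/r}$. ■

The results can be read in terms of the width needed to come within $\delta$ of the infinite-width limit, for tame programs of fixed size. Random weights need a width of order $\delta^{-2}$ already for a single nondegenerate average. With equal masses, the least width that serves all the programs of any fixed size $c\geqslant2$ is $\delta^{-1+o(1)}$, and low-discrepancy weights attain it. With unequal masses, a width $\delta^{-o(1)}$ suffices, while size $r+5$ requires at least $\exp(C^{-1}(\log(1/\delta))^{r/(r+1)})$ units.

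These statements concern the distance from the infinite-width network, and not the test error of that network. Whether the gain is visible at practical widths, and how it behaves when the number of training steps grows with $N$, are not settled here.
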